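\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Robust Stochastic Linear-Quadratic Stackelberg Differential Game with an Inferring Follower: The Exact Value for the Informed Leader}
\author{Claude}
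\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} We study a zero-sum stochastic linear-quadratic Stackelberg differential game with soft-constrained drift disturbances, one of which is known in advance to the leader alone. The leader commits to a rule that maps this disturbance to an open-loop control. The follower sees the control and guards against exactly those disturbances that are compatible with it. Under uniform convexity and concavity conditions, we determine the leader's optimal payoff over all rules, both for each disturbance and in the worst case. The worst-case value is approached by quantizers that pool the true disturbance with two decoys. Under a nondegeneracy condition, and if there is a public lottery or the follower does not initially control the diffusion, this value is the infimum of ordinary linear-quadratic values over two scalar multipliers. Affine rules are not sufficient: the attenuation level that they require can exceed the optimal one by an arbitrarily large factor.

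\vspace{2mm}
\noindent{\bf Keywords:} Stackelberg differential game, model uncertainty, asymmetric information, signalling, S-procedure, Riccati equation

\section{Introduction}

In a Stackelberg game one player commits first and the other responds. The \emph{stochastic linear-quadratic} (SLQ) theory goes back to Bagchi and Ba\c{s}ar \cite{BB81}. Yong \cite{Y02} allowed controlled diffusion and indefinite weights. Shi et al.\ \cite{SWX16} gave the two players different, exogenously fixed filtrations. Sun et al.\ \cite{SWW23} solved the zero-sum game with complete information.

Model uncertainty is often handled by a soft constraint, under which a fictitious adversary chooses the disturbance and pays for its energy; see Ba\c{s}ar and Bernhard \cite{BB95} and van den Broek et al.\ \cite{BES03}. Huang et al.\ \cite{HWW22} brought this approach to Stackelberg games. Our starting point is the zero-sum game of Xiang and Shi \cite{XS24}. Its drift contains two disturbances. The first, $f_1$, is known only to the leader, and the second, $f_2$, is known to neither player. They obtain an equilibrium in which the leader's control is an affine function of $f_1$.

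That control, however, is announced to the follower, and it can disclose $f_1$. The follower of \cite{XS24} makes no use of this and guards against every $f_1$. In worst-case control with partial information, one normally guards only against the disturbances that are compatible with what has been observed \cite{BB95}. The difference is substantial. In Example \ref{ex1}, the rule that is optimal against a follower who draws no inference promises the leader about $1.11$. It yields about $0.66$ once the follower does infer, whereas ignoring $f_1$ yields $1$. The best rule yields about $1.92$. Thus the basic question about asymmetric uncertainties remains to be answered: what is the leader's knowledge worth when using it may reveal it?

This is a signalling problem with a nonclassical information pattern in the sense of Witsenhausen \cite{W68}. The leader optimizes over arbitrary maps, and the follower's reaction depends on their level sets. In several neighbouring problems linear rules are optimal. This was shown by Rotkowitz \cite{R06} for an induced-norm version of Witsenhausen's example, by Gattami et al.\ \cite{GBR12} for a class of minimax teams, and by Tamura \cite{T18} and Sayin et al.\ \cite{SAB19} for Gaussian quadratic versions of Bayesian persuasion \cite{KG11}. More recently, Milzman and Maity \cite{MM26} studied concealment and revelation of a player's type in linear-quadratic differential games.

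The closest ideas come from the persuasion of maxmin receivers. Beauch\^ene et al.\ \cite{BLL19} and Cheng et al.\ \cite{CKMR24} showed that a sender can gain by designing the receiver's worst case. Rosenthal \cite{R25} characterized, by saddle inequalities, the actions that can be induced from a prior-free decision maker who observes a distribution of signals. The constraint $\Delta\geqslant0$ below is an inequality of the same kind. In our worst-case problem there is a further difficulty. The leader has no prior either, so every scenario used to alarm the follower may really occur and counts in full against the leader.

In this paper we solve the leader's problem against an inferring follower. As in \cite{XS24}, controls are open-loop and the leader knows the process $f_1$ at time zero. Our standing assumptions (A1)--(A4) are uniform versions of assumptions made there. The contributions are the following.

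$\bullet$ The leader's worst-case value over all rules equals an explicit inf-sup of quadratic functionals, and Borel rules with countably many values approach it (Theorem \ref{thmR}, the main result). Assume also the nondegeneracy condition (A5), and either a public lottery or no initial control of the diffusion by the follower. Then the whole signalling problem reduces to two scalar multipliers.

$\bullet$ For each given $f_1$, the best payoff is the value of a quadratic problem with one quadratic constraint. A single rule approximates these payoffs simultaneously for all bounded $f_1$ (Theorem \ref{thmT}).

$\bullet$ If the follower's response depends on $f_1$ and the leader's payoff is strictly convex in the follower's control, then no continuous affine rule is optimal at any $f_1$ outside a meagre subspace (Theorem \ref{thmA}). For the worst-case criterion, such rules can lose an unbounded factor in the attenuation level (Example \ref{ex2}).

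$\bullet$ When $f_2$ is absent, the penalties are scalar and the follower's response depends on $f_1$, the multiplier formulas become values of complete-information zero-sum Stackelberg games (Theorem \ref{thmC}).

The paper is arranged as follows. Section 2 formulates the game. Section 3 finds the follower's response to an arbitrary information set. Section 4 solves the leader's problems. Section 5 evaluates the resulting formulas and gives two examples. Section 6 contains closing remarks.

\section{Preliminaries and problem formulation}

Let $W$ be a one-dimensional Brownian motion, and let $\mathbb F$ be the augmentation of the filtration $\sigma(\zeta,W(s):s\leqslant t)$. Here $\zeta$ is either constant, as in \cite{XS24}, or uniform on $[0,1]$ and independent of $W$. In the second case we say that there is a \emph{public lottery}. We work in the separable Hilbert spaces of progressively measurable processes
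\[
\cU_i:=L^2_{\mathbb F}(0,T;\R^{n_i})\quad(i=1,2),\qquad \cH:=L^2_{\mathbb F}(0,T;\R^n).
\]
We put $\|h\|^2_\Lambda:=\ip{\Lambda h}{h}$ and write $\Lambda\gg0$ for uniform positivity. A \emph{quadratic function} $q$ is a continuous polynomial of degree at most two, and $q^0$ is its homogeneous part of degree two. Quadratic forms are identified with self-adjoint operators.

Write $u\in\cU_1$ for the follower's control, $v\in\cU_2$ for the leader's control, and $f,e\in\cH$ for $f_1,f_2$. The state equation is
\begin{equation}\label{state}
\dd x=[Ax+B_1u+B_2v+f+e]\dd t+[Cx+D_1u+D_2v+\sigma]\dd W,\qquad x(0)=\xi\in\R^n.
\end{equation}
The follower pays to the leader
\[
J(u,v,f+e):=\E\Big\{\int_0^T\big[\ip{Qx}{x}+\ip{R_1u}{u}+\ip{R_2v}{v}\big]\dd t+\ip{Gx(T)}{x(T)}\Big\}.
\]
The form $J^0$ corresponds to $\xi=0$, $\sigma=0$. We denote its operator by $\cJ$ and the blocks by $\cJ_{uu},\cJ_{uf},\cJ_{ff}$, and so on. The soft-constrained functionals of the follower and of the leader are
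\[
\begin{aligned}
F(u,v,f,e)&:=J(u,v,f+e)-\|f\|^2_{\Lambda_1}-\|e\|^2_{\Lambda_2},\\
\hat F(u,v,f,e)&:=J(u,v,f+e)+\|f\|^2_{\hat\Lambda_1}+\|e\|^2_{\hat\Lambda_2}.
\end{aligned}
\]
The following conditions are in force throughout, with some $\delta>0$.

{\bf(A1)} All coefficients and weights are deterministic and bounded, the weights are symmetric, and $\Lambda_i(\cdot),\hat\Lambda_i(\cdot)\gg0$.

{\bf(A2)} $J^0(u,0,0)\geqslant\delta\|u\|^2$.

{\bf(A3)} $F^0(0,0,f,e)\leqslant-\delta(\|f\|^2+\|e\|^2)$.

{\bf(A4)} $\hat F^0(0,0,0,e)\geqslant\delta\|e\|^2$.

\noindent We also allow the game \emph{without $f_2$}, in which $e\equiv0$ everywhere.

Since nobody observes $e$, each player eliminates it by taking the worst case:
\[
\ell(u,v,f):=\max_eF(u,v,f,e),\qquad \hat\pi(u,v,f):=\min_e\hat F(u,v,f,e),\qquad \pi:=\hat\pi-\|f\|^2_{\hat\Lambda_1}.
\]
These are quadratic functions, and $\ell^0(u,0,0)\geqslant\delta\|u\|^2$. The blocks of $\ell^0$ are denoted by $\ell_{uu},\ell_{uf},\ell_{fu}$. Set
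\begin{equation}\label{MN}
M(h):=-\ell^0(0,0,h)\geqslant\delta\|h\|^2,\qquad N(h):=\hat\pi^0(0,0,h),\qquad \kappa:=\sup_{h\ne0}\frac{N(h)}{M(h)}.
\end{equation}
If $h_j$ are unit vectors supported in $[0,1/j]$, the homogeneous states that they generate tend to zero. Hence
\begin{equation}\label{small}
\cJ_{ff}h_j\to0 .
\end{equation}
Consequently $N(h_j)-\|h_j\|^2_{\hat\Lambda_1}\to0$, and $0<\kappa<\infty$.

A follower who is sure that $f=m$ plays
\[
b(v,m):=\arg\min_u\ell(u,v,m).
\]
The function $\ell(\cdot,v,\cdot)$ has a unique saddle point $(\tau_0(v),f^*(v))$, and $\tau_0(v)=b(v,f^*(v))$. The maps $b,\tau_0,f^*$ are continuous and affine. The parameters of \cite{XS24} correspond to $\frac\alpha2R_0=(\Lambda_1^{-1}+\Lambda_2^{-1})^{-1}$ and $\frac\gamma2\hat R_0=\hat\Lambda_2$. The follower of that paper plays $\tau_0(v)$, and the leader's value there is
\[
V_0(f):=\sup_v\pi(\tau_0(v),v,f).
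\]

We now let the follower draw inferences. We call the process $f\in\cH$ the leader's \emph{type}. The leader first publishes a rule, then learns the type, and then announces the control process that the rule prescribes.

\begin{mydef}
A \emph{rule} is any map $\Gamma:\cH\to\cU_2$. A \emph{quantizer} is a Borel rule with countable range. The \emph{cell} of $v\in\Gamma(\cH)$ is $\Gamma^{-1}(v)$. The follower's response and the payoff of type $f$ are
\[
\tau_\Gamma(v):=\arg\min_{u}\sup_{g\in\Gamma^{-1}(v)}\ell(u,v,g),\qquad
\Pi_\Gamma(f):=\pi\big(\tau_\Gamma(\Gamma(f)),\Gamma(f),f\big).
\]
\end{mydef}

The response exists and is unique by Proposition \ref{proF}, so no tie-breaking is needed. We consider two criteria for the leader, with values in the extended real line.

Problem {\bf(T)}: For each type $f$, find $V(f):=\sup_\Gamma\Pi_\Gamma(f)$.

Problem {\bf(R)}: Find $\cV:=\sup_\Gamma\inf_{f\in\cH}\big\{\Pi_\Gamma(f)+\|f\|^2_{\hat\Lambda_1}\big\}$.

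\noindent Problem (T) uses the criterion of \cite{XS24}. Problem (R) is the $H_\infty$ problem of a leader who, when choosing the rule, is robust against both disturbances.

Two more conditions are needed only for the multiplier formulas.

{\bf(A5)} Either $f^*$ is not constant, or $v\mapsto\pi(\tau_0(v),v,f)$ is uniformly concave.

{\bf(A6)} Either there is a public lottery, or $D_1=0$ on $[0,t_0]$ for some $t_0>0$.

\noindent The second alternative in (A5) is the uniform version of assumption (A8)(ii) in \cite{XS24}.

We shall use Yakubovich's S-lemma \cite{PT07}: if $q,p$ are quadratic functions and $p(z_0)>0$ for some $z_0$, then
\begin{equation}\label{Slemma}
\sup\{q(z):p(z)\geqslant0\}=\inf_{\mu\geqslant0}\sup_z\{q(z)+\mu p(z)\}.
\end{equation}
The Hilbert space case follows from the finite-dimensional one. Indeed, suppose the left side is a finite number $c$. On each finite-dimensional subspace containing $z_0$, the $\mu\geqslant0$ with $q+\mu p\leqslant c$ form a nonempty compact set, and these sets have the finite intersection property.

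\section{Robust response of the follower}

\subsection{Response to an arbitrary cell}

For $v\in\cU_2$ and $m,f\in\cH$, define
\begin{equation}\label{Delta}
\Delta(v,m;f):=\ell(b(v,m),v,m)-\ell(b(v,m),v,f).
\end{equation}
Thus $\Delta\geqslant0$ says that a follower who has prepared for $m$ still fears $m$ at least as much as $f$. The next proof uses least favourable distributions, in the manner of Wald \cite{W50}.

\begin{mypro}\label{proF}
Let (A1)--(A4) hold, let $v\in\cU_2$, and let $S\subset\cH$ be nonempty. Then $\ell_S(u):=\sup_{g\in S}\ell(u,v,g)$ has a unique minimizer $\bar u$, and
\begin{equation}\label{growth}
\ell_S(u)\geqslant\ell_S(\bar u)+\delta\|u-\bar u\|^2 .
\end{equation}
There is $m$ in the closed convex hull of $S$ such that $\bar u=b(v,m)$ and, for every $f\in S$,
\begin{equation}\label{necessary}
\Delta(v,m;f)\geqslant0,\qquad \inf_{g\in S}\hat\pi(\bar u,v,g)\leqslant\hat\pi(\bar u,v,m)+\kappa\Delta(v,m;f).
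\end{equation}
Conversely, if $m\in S$ and $\Delta(v,m;f)\geqslant0$ for all $f\in S$, then $\bar u=b(v,m)$.
\end{mypro}

\begin{proof}
Let $\nu$ be a finitely supported probability on $S$ with mean $m(\nu)$, and put $s(\nu):=\int M(g-m(\nu))\nu(\dd g)$. Since $\ell$ is quadratic,
\[
\Psi(\nu):=\min_u\int\ell(u,v,g)\nu(\dd g)=\ell\big(b(v,m(\nu)),v,m(\nu)\big)-s(\nu),
\]
and the minimum is attained at $b(v,m(\nu))$. The function $\Psi$ is concave, and $\Psi^*:=\sup\Psi\leqslant\inf\ell_S<\infty$. As $\Psi(\nu)\leqslant\ell(0,v,m(\nu))$, the means of a maximizing sequence are bounded. By Mazur's lemma and concavity, there is a maximizing sequence $\nu_j$ whose means $m_j$ converge strongly to some $m$. Put $\bar u:=b(v,m)$.

For $g\in S$ and $0<t<1$,
\[
\Psi^*\geqslant\Psi\big((1-t)\nu_j+t\delta_g\big)\geqslant(1-t)\Psi(\nu_j)+t\,\ell\big(b(v,(1-t)m_j+tg),v,g\big),
\]
where $\delta_g$ is the point mass at $g$. Letting $j\to\infty$ and then $t\to0$ gives $\ell(\bar u,v,g)\leqslant\Psi^*$. Hence $\ell_S(\bar u)=\Psi^*=\min\ell_S$. Since $\ell_S-\delta\|\cdot\|^2$ is convex, (\ref{growth}) and uniqueness follow.

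For $f\in S$ we now have
\[
0\leqslant\lim_js(\nu_j)=\ell(\bar u,v,m)-\ell_S(\bar u)\leqslant\Delta(v,m;f).
\]
Moreover,
\[
\inf_{g\in S}\hat\pi(\bar u,v,g)\leqslant\int\hat\pi(\bar u,v,g)\nu_j(\dd g)
=\hat\pi(\bar u,v,m_j)+\int N(g-m_j)\nu_j(\dd g)\leqslant\hat\pi(\bar u,v,m_j)+\kappa s(\nu_j).
\]
This proves (\ref{necessary}). In the converse situation, $\ell_S(u)\geqslant\ell(u,v,m)\geqslant\ell(b(v,m),v,m)=\ell_S(b(v,m))$ for all $u$.
\end{proof}

Call a type $f$ \emph{exceptional} if $f^*(v)=f$ for all $v$. There is at most one such type.

\begin{mylem}\label{lemD}
Let (A1)--(A4) hold. If $f$ is exceptional, then $\Delta(v,m;f)\leqslant-\delta\|m-f\|^2$. Otherwise, $\{(v,m):\Delta(v,m;f)\geqslant0\}$ is the closure of the nonempty set $\{(v,m):\Delta(v,m;f)>0\}$.
\end{mylem}

\begin{proof}
Let $K(d):=\ip{\ell_{fu}\ell_{uu}^{-1}\ell_{uf}d}{d}\geqslant0$. From $b(v,f+d)=b(v,f)-\ell_{uu}^{-1}\ell_{uf}d$ we get
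\begin{equation}\label{expand}
\Delta(v,f+d;f)=\ip{\nabla_f\ell(b(v,f),v,f)}{d}-M(d)-2K(d).
\end{equation}
The gradient vanishes exactly when $f=f^*(v)$. This proves the first claim.

If $f\neq f^*(v)$, then (\ref{expand}) is concave in $d$ and somewhere positive, so each of its zeros is a limit of points where it is positive. If $f=f^*(v)$, then $\Delta\geqslant0$ forces $m=f$. For nonexceptional $f$, the pair $(v,f)$ is then a limit of pairs $(v',f)$ with $f^*(v')\ne f$, and the previous case applies to those.
\end{proof}

\subsection{Response to a pair of decoys}

We next show that (\ref{necessary}) is sharp. This requires perturbations that are invisible to linear functionals but keep their effect on quadratic forms. Megretski and Treil \cite{MT93} used time shifts on an infinite horizon for this purpose. We use random signs.

With a public lottery, let $t_k=0$ and let $\eta_k$ be the $k$th Rademacher function of $\zeta$. Without one, let $t_k=T/(k+1)$ and $\eta_k=\operatorname{sign}W(t_k)$. Let $\mathbf 1_k$ be multiplication by the indicator of $(t_k,T]$, and put $T_k:=\eta_k\mathbf 1_k$. These operators act on all our spaces of processes.

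\begin{mylem}\label{lemT}
Let (A1)--(A4) hold.

(i) $T_kz\to0$ weakly for every $z$.

(ii) $M(T_kh)\to M(h)$ and $N(T_kh)\to N(h)$ for every $h\in\cH$.

(iii) Let (A6) hold and fix $f$. Let $q(z)$, $z=(v,m)$, be any of the functions $\ell(b(z),v,f)$, $\ell(b(z),v,m)$, $\hat\pi(b(z),v,f)$, $\hat\pi(b(z),v,m)$. Then $q^0(T_kz)\to q^0(z)$.
\end{mylem}

\begin{proof}
For every integrable $Y$ we have $\E[\eta_kY]\to0$. This is standard for Rademacher functions. In the other case it holds because $\E\eta_k=0$ and $\E[Y|\mathcal F_{t_k}]\to\E Y$ in $L^1$. Part (i) follows.

Let $w=(u,v,g)$. The homogeneous state driven by $T_kw$ is $\eta_k$ times the one driven by $\mathbf 1_kw$. Hence $T_k\cJ T_k=\mathbf 1_k\cJ\mathbf 1_k$. This gives $J^0(T_kw)\to J^0(w)$ and
\begin{equation}\label{comm}
\cJ T_k-T_k\cJ=(I-\mathbf 1_k)\cJ T_k-T_k\cJ(I-\mathbf 1_k).
\end{equation}
Say that a bounded operator $\mathcal A$ \emph{almost commutes} if $\mathcal AT_k-T_k\mathcal A\to0$ strongly. This property holds for bounded deterministic matrix functions, and it is preserved by sums, products and bounded inverses.

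The last term in (\ref{comm}) tends to zero strongly. The first term on the right vanishes when there is a lottery. Otherwise, test it against an input $w'$ that is supported in $[0,t_k]$ and enters only the drift. The state of $w'$ satisfies $\E\sup_t|x(t)|^2\leqslant ct_k\|w'\|^2$. Since $w'$ and $T_kw$ have disjoint supports, $\ip{\cJ T_kw}{w'}$ contains only state terms, and so it is $O(\sqrt{t_k})\|w\|\|w'\|$. Therefore $\cJ_{fu},\cJ_{fv},\cJ_{ff}$ always almost commute. Under (A6), so do $\cJ_{uu},\cJ_{uv},\cJ_{uf}$.

The linear parts of the optimal $e$ in $\ell$ and in $\hat\pi$ are
\[
(\Lambda_2-\cJ_{ff})^{-1}(\cJ_{fu}u+\cJ_{fv}v+\cJ_{ff}f),\qquad
-(\hat\Lambda_2+\cJ_{ff})^{-1}(\cJ_{fu}u+\cJ_{fv}v+\cJ_{ff}f),
\]
so they almost commute. The linear part of $b$ is $-\ell_{uu}^{-1}(\ell_{uv}v+\ell_{uf}m)$, where
\begin{equation}\label{blocks}
\ell_{u\bullet}=\cJ_{u\bullet}+\cJ_{uf}(\Lambda_2-\cJ_{ff})^{-1}\cJ_{f\bullet},
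\end{equation}
the second term being absent without $f_2$. It almost commutes under (A6).

Thus each form in (ii) and (iii) is a finite sum of terms $J^0(\mathcal Az)$ and $\pm\|\mathcal Az\|^2_\Lambda$ in which $\mathcal A$ almost commutes. Since $\mathcal AT_kz=T_k\mathcal Az+o(1)$, each term converges as claimed.
\end{proof}

A \emph{plan} is a triple $p=(v,g^+,g^-)\in\cU_2\times\cH\times\cH$, and $g^\pm$ are its \emph{decoys}. Let $\ell_p(u):=\max_\pm\ell(u,v,g^\pm)$, with minimizer $u(p)$ and minimum $\bar\ell(p)$. We say that $p$ \emph{protects $f$ at level $c$} if
\begin{equation}\label{protect}
\ell(u(p),v,f)<\bar\ell(p),\qquad \hat\pi(u(p),v,g)>c\quad\text{for } g=f,\ g^+,\ g^-.
\end{equation}

\begin{mypro}\label{proD}
Let (A1)--(A4) hold and $c\in\R$. The pairs $(p,f)$ that satisfy (\ref{protect}) form an open set. Suppose that for some $(v,m)$, with $u=b(v,m)$,
\begin{equation}\label{strict}
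\Delta(v,m;f)>0,\qquad\hat\pi(u,v,f)>c,\qquad\hat\pi(u,v,m)+\kappa\Delta(v,m;f)>c .
\end{equation}
Then some plan protects $f$ at level $c$.
\end{mypro}

\begin{proof}
Let $p'\to p$. The points $u(p')$ stay bounded by Proposition \ref{proF}, and $\ell_{p'}\to\ell_p$ uniformly on bounded sets. So $\bar\ell(p')\to\bar\ell(p)$, and (\ref{growth}) gives $u(p')\to u(p)$. This proves openness.

Assume (\ref{strict}). By the definition of $\kappa$ there is $h$ with
\[
M(h)<\Delta(v,m;f),\qquad\hat\pi(u,v,m)+N(h)>c .
\]
Put $g_k^\pm:=m\pm T_kh$ and $p_k:=(v,g_k^+,g_k^-)$. By Lemma \ref{lemT}(i) and (ii),
\[
\ell(u,v,g_k^\pm)\to\ell(u,v,m)-M(h),\qquad\hat\pi(u,v,g_k^\pm)\to\hat\pi(u,v,m)+N(h).
\]
A maximum is at least an average, so for every $u'$,
\[
\ell_{p_k}(u')\geqslant\ell(u',v,m)-M(T_kh)\geqslant\ell(u,v,m)-M(T_kh)+\delta\|u'-u\|^2 .
\]
Take $u'=u(p_k)$ and compare with $\ell_{p_k}(u)$. We obtain $u(p_k)\to u$ and
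\[
\bar\ell(p_k)\to\ell(u,v,m)-M(h)>\ell(u,v,f).
\]
As the $g_k^\pm$ are bounded, $p_k$ satisfies (\ref{protect}) for large $k$.
\end{proof}

\section{Robust Stackelberg rules for the leader}

In this section $b$ stands for $b(v,m)$ and $\Delta$ for $\Delta(v,m;f)$.

\subsection{Problem (T)}

\begin{mythm}\label{thmT}
Let (A1)--(A4) hold.

(i) For every $f\in\cH$,
\begin{equation}\label{Vf}
V(f)=\sup\big\{\pi(b,v,f):(v,m)\in\cU_2\times\cH,\ \Delta\geqslant0\big\}\geqslant V_0(f).
\end{equation}

(ii) If (A5) holds, then $V(f)=\inf_{\mu\geqslant0}\sup_{v,m}\{\pi(b,v,f)+\mu\Delta\}$.

(iii) For every $\varepsilon>0$ there is one quantizer $\Gamma$ such that
\[
\Pi_\Gamma(f)>\min\{V(f),1/\varepsilon\}-\varepsilon
\]
for all $f$ outside a countable set. This set contains no essentially bounded process.
\end{mythm}

\begin{proof}
(i) Proposition \ref{proF}, applied to the cell containing $f$, shows that $V(f)$ is at most the supremum. Conversely, suppose $\Delta\geqslant0$. Let $\Gamma$ equal $v$ on $\{m,f\}$ and some other control elsewhere. The response to $v$ is then $b(v,m)$. Finally, $m=f^*(v)$ always satisfies $\Delta\geqslant0$, which gives $V\geqslant V_0$.

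(ii) For nonexceptional $f$ this follows from (\ref{Slemma}) and Lemma \ref{lemD}. Let $f$ be exceptional. Then $\tau_0(v)=b(v,f)$ and the second alternative of (A5) holds. Hence $Y(d):=\max_v\pi(b(v,f+d),v,f)$ is a quadratic function, and $Y(0)=V(f)$. The supremum in (ii) lies between $V(f)$ and $\sup_d\{Y(d)-\mu\delta\|d\|^2\}$. The latter tends to $Y(0)$ as $\mu\to\infty$.

(iii) Put $c(f):=\min\{V(f),1/\varepsilon\}-\varepsilon$. If there is an exceptional type $f^\circ$, choose $v_0$ with $\pi(b(v_0,f^\circ),v_0,f^\circ)>c(f^\circ)$ and set $\Gamma(f^\circ):=v_0$.

Choose a dense sequence $(v_j,m_j)_{j\geqslant1}$ in $\cU_2\times\cH$ such that $v_0,v_1,\dots$ are distinct, $f^\circ,m_1,m_2,\dots$ are distinct, and each $m_j$ is unbounded. This can be done recursively along a countable base, because unbounded processes are dense. By (i) and Lemma \ref{lemD},
\[
V(f)=\sup\{\pi(b(v_j,m_j),v_j,f):j\geqslant1,\ \Delta(v_j,m_j;f)>0\},\qquad f\neq f^\circ .
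\]
In particular $V$ is Borel. Set $\Gamma(m_j):=v_j$. For any remaining $f$, set $\Gamma(f):=v_j$, where $j$ is the first index with $\Delta(v_j,m_j;f)>0$ and $\pi(b(v_j,m_j),v_j,f)>c(f)$.

This is a quantizer. By the converse part of Proposition \ref{proF}, $\tau_\Gamma(v_j)=b(v_j,m_j)$. Hence $\Pi_\Gamma(f)>c(f)$ for all $f\notin\{m_1,m_2,\dots\}$.
\end{proof}

\subsection{Problem (R)}

The rule just constructed sacrifices the types $m_j$. In Problem (R) this is no longer possible, since the decoys must also receive the guaranteed payoff. The constant $\kappa$ of (\ref{MN}) turns out to be the exact rate at which slack in the constraint $\Delta\geqslant0$ can be converted into payoff for the decoys. Define
\begin{gather*}
\Phi(f):=\sup_{(v,m):\,\Delta\geqslant0}\ \min\big\{\hat\pi(b,v,f),\ \hat\pi(b,v,m)+\kappa\Delta\big\},\\
\cL_{\theta,\mu}(f;v,m):=\theta\,\hat\pi(b,v,f)+(1-\theta)\,\hat\pi(b,v,m)+\mu\Delta,\\
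\cD:=\{(\theta,\mu):0\leqslant\theta\leqslant1,\ \mu\geqslant(1-\theta)\kappa\}.
\end{gather*}
Each $\cL_{\theta,\mu}$ is a quadratic function of $(f,v,m)$.

\begin{mythm}\label{thmR}
Let (A1)--(A4) hold. Then
\begin{equation}\label{primal}
\cV=\inf_{f\in\cH}\Phi(f).
\end{equation}
For every real $c<\cV$ there is a quantizer $\Gamma$ with $\Pi_\Gamma(f)+\|f\|^2_{\hat\Lambda_1}>c$ for all $f\in\cH$. If (A5) and (A6) also hold, then
\begin{equation}\label{dual}
\cV=\inf_{(\theta,\mu)\in\cD}\ \inf_{f\in\cH}\ \sup_{(v,m)\in\,\cU_2\times\cH}\cL_{\theta,\mu}(f;v,m).
\end{equation}
\end{mythm}

\begin{proof}
\emph{Step 1: the upper bound.} Suppose a rule $\Gamma$ gives $\Pi_\Gamma(g)+\|g\|^2_{\hat\Lambda_1}\geqslant c$ for all $g$. Fix $f$, and apply Proposition \ref{proF} to $v=\Gamma(f)$ and $S=\Gamma^{-1}(v)$. The resulting $m$ satisfies
\[
\Delta\geqslant0,\qquad\hat\pi(b,v,f)\geqslant c,\qquad\hat\pi(b,v,m)+\kappa\Delta\geqslant c .
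\]
So $\Phi(f)\geqslant c$. Hence $\cV\leqslant\inf\Phi$.

\emph{Step 2: construction of the quantizer.} Let $c<\inf\Phi$ be real. If there is an exceptional type $f^\circ$, only $m=f^\circ$ is feasible for it. We may therefore choose $v_0$ with $\hat\pi(b(v_0,f^\circ),v_0,f^\circ)>c$.

For every other $f$, Lemma \ref{lemD} provides $(v,m)$ satisfying (\ref{strict}). By Proposition \ref{proD}, there are an open neighbourhood $O_f$ of $f$ and a nonempty open set $\mathcal P_f$ of plans such that every plan in $\mathcal P_f$ protects every type in $O_f$ at level $c$. Since $\cH$ is separable, countably many of these neighbourhoods, $O_1,O_2,\dots$, cover the nonexceptional types. Let $\mathcal P_1,\mathcal P_2,\dots$ be the corresponding sets of plans.

Choose $p_j=(v_j,g_j^+,g_j^-)\in\mathcal P_j$ recursively, so that $v_0,v_1,\dots$ are distinct and $f^\circ,g_1^+,g_1^-,g_2^+,\dots$ are distinct. This is possible because $\mathcal P_j$ is open and only finitely many values are excluded at each stage. Define
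\[
\Gamma(f^\circ):=v_0,\qquad\Gamma(g_j^\pm):=v_j,\qquad\Gamma(f):=v_{\min\{j:\,f\in O_j\}}\ \text{ for all other } f.
\]
This is a quantizer, and the cell of $v_0$ is $\{f^\circ\}$.

For $j\geqslant1$, the cell $S_j$ of $v_j$ consists of $g_j^\pm$ and of some points of $O_j$. Thus $\ell_{S_j}\geqslant\ell_{p_j}$, with equality at $u(p_j)$ by the first inequality in (\ref{protect}). It follows that $\tau_\Gamma(v_j)=u(p_j)$. By the remaining inequalities in (\ref{protect}), $\hat\pi(u(p_j),v_j,g)>c$ for every $g\in S_j$, including the decoys. This proves (\ref{primal}) and the claim on quantizers.

\emph{Step 3: the multipliers.} Assume (A5) and (A6), and fix $f$. It suffices to show
\begin{equation}\label{Phidual}
\Phi(f)=\inf_{(\theta,\mu)\in\cD}\sup_{v,m}\cL_{\theta,\mu}(f;v,m).
\end{equation}
For $z=(v,m)$, write $q_1(z):=\hat\pi(b,v,f)$, $q_2(z):=\hat\pi(b,v,m)+\kappa\Delta$ and $q_3(z):=\Delta$. The functions $\cL_{\theta,\mu}$ with $(\theta,\mu)\in\cD$ are exactly the combinations $\theta q_1+(1-\theta)q_2+\lambda q_3$ with $\theta\in[0,1]$ and $\lambda\geqslant0$. This gives ``$\leqslant$'' in (\ref{Phidual}).

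Since $m=f$ is feasible, $\Phi(f)>-\infty$. We may thus assume that $c:=\Phi(f)$ is finite. If $f$ is exceptional, then $c=V(f)+\|f\|^2_{\hat\Lambda_1}$, and Theorem \ref{thmT}(ii) gives (\ref{Phidual}) with $\theta=1$.

Let $f$ be nonexceptional. Let $\mathcal R\subset\R^3$ be the closure of the range of $q=(q_1,q_2,q_3)$. By Lemma \ref{lemT}(i) and (iii), for all $z$ and $d$,
\[
q(z+T_kd)\to q(z)+q^0(d)=\tfrac12q(z+d)+\tfrac12q(z-d).
\]
So $\mathcal R$ is closed and midpoint convex, hence convex. It does not meet the open set $(c,\infty)^2\times(0,\infty)$. By separation, there are $\theta_1,\theta_2,\lambda\geqslant0$, not all zero, with
\[
\theta_1(q_1(z)-c)+\theta_2(q_2(z)-c)+\lambda q_3(z)\leqslant0\qquad\text{for all }z.
\]
Since $q_3$ is somewhere positive, $\theta_1+\theta_2>0$. Dividing by $\theta_1+\theta_2$ proves (\ref{Phidual}).
\end{proof}

\subsection{Affine rules}

Let $\mathcal C$ be the subspace of those $f$ for which $\Lambda_1f$ has a version in $L^2_{\mathbb F}(\Omega;C([0,T];\R^n))$. It is the range of a bounded operator that is not onto, so it is meagre in $\cH$ by the open mapping theorem.

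\begin{mythm}\label{thmA}
Let (A1)--(A4) hold. Assume that $\ell_{uf}\neq0$ and that $\pi$ is strictly convex in $u$. Let $f\notin\mathcal C$. Then $\Pi_\Gamma(f)<V(f)$ for every continuous affine rule $\Gamma$. Also $V_0(f)<V(f)$ whenever the supremum $V_0(f)$ is attained.
\end{mythm}

The convexity assumption holds in the game without $f_2$. It also holds if $\hat\Lambda_2$ is large, or if $Q,G\geqslant0$ and $R_1\gg0$.

\begin{proof}
For the first claim let $v=\Gamma(f)$ and $S=\Gamma^{-1}(v)$. For the second let $v$ attain $V_0(f)$ and let $S=\cH$. In both cases $S$ is a closed affine subspace containing $f$. So $\ell(\cdot,v,\cdot)$ has a saddle point $(u,m)$ on $\cU_1\times S$, and the response is $u=b(v,m)$. Since $\nabla_f\ell(u,v,m)\perp f-m$,
\[
\Delta(v,m;f)=M(f-m).
\]
Put $q(d):=\pi(b(v,m+d),v,f)$. By the assumptions, $q^0(d_0)>0$ for some $d_0$. In view of (\ref{Vf}), it is enough to find $d$ with $\Delta(v,m+d;f)\geqslant0$ and $q(d)>q(0)$.

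If $m\ne f$, the constraint is slack, and one of $\pm td_0$ works for small $t>0$.

Let $m=f$, and put
\[
a_1:=\nabla_f\ell(u,v,f),\qquad a_2:=\nabla q(0)=-\ell_{fu}\ell_{uu}^{-1}\nabla_u\pi(u,v,f).
\]
The gradient of $J$ with respect to the disturbance is $2y$, where
\[
\dd y=-[A^\top y+C^\top z+Qx]\dd t+z\,\dd W,\qquad y(T)=Gx(T).
\]
It belongs to $L^2_{\mathbb F}(\Omega;C([0,T];\R^n))$, and the same holds for $J^0$. Hence $a_1+2\Lambda_1f$ belongs to this space. By the adjoint of (\ref{blocks}), so does $a_2$. Since $f\notin\mathcal C$, the process $a_1$ does not.

Therefore $a_1\ne0$, and either $a_2=0$ or $a_1,a_2$ are linearly independent. If they are independent, choose $d$ with $\ip{a_1}{d}>0$ and $\ip{a_2}{d}>0$. If $a_2=0$, choose $d$ near $\pm d_0$ with $\ip{a_1}{d}>0$ and $q^0(d)>0$. In either case, by (\ref{expand}), $td$ works for small $t>0$.
\end{proof}

\section{Robust Stackelberg value}

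The inner problem in (\ref{dual}) involves no rules and no information sets. We first express it through a Riccati equation whose solvability, as in \cite{XS24}, is assumed. None of the theorems of this paper depends on that assumption.

Fix $(\theta,\mu)\in\cD$. For $\mathbf w=(f,v,m,u,e_1,e_2,e_3,e_4,u',e')$, put
\[
\begin{aligned}
\mathbf J(\mathbf w):={}&\theta\hat F(u,v,f,e_1)+(1-\theta)\hat F(u,v,m,e_2)-\mu F(u,v,f,e_3)+\mu F(u,v,m,e_4)\\
&+\ip{\nabla_{(u,e)}F(u,v,m,e_4)}{(u',e')}.
\end{aligned}
\]
Any of $e_1,e_2,e_3$ whose term has coefficient zero is set to zero and removed from $\mathbf w$. Let $x_1,\dots,x_4$ be the states in the first four terms, and let $x_5$ be the homogeneous state driven by $(u',0,e')$. The last term equals
\[
2\E\Big\{\int_0^T\big[\ip{Qx_4}{x_5}+\ip{R_1u}{u'}-\ip{\Lambda_2e_4}{e'}\big]\dd t+\ip{Gx_4(T)}{x_5(T)}\Big\}.
\]
Stacking $X=(x_1,\dots,x_5)\in\R^{5n}$ and collecting coefficients, we obtain
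\begin{gather*}
\dd X=[\mathbf AX+\mathbf B\mathbf w]\dd t+[\mathbf CX+\mathbf D\mathbf w+\Sigma]\dd W,\qquad X(0)=\Xi,\\
\mathbf J(\mathbf w)=\E\Big\{\int_0^T\big[\ip{\mathbf QX}{X}+\ip{\mathbf R\mathbf w}{\mathbf w}\big]\dd t+\ip{\mathbf GX(T)}{X(T)}\Big\},
\end{gather*}
with $\Xi=(\xi,\xi,\xi,\xi,0)$, $\Sigma=(\sigma,\sigma,\sigma,\sigma,0)$ and symmetric $\mathbf Q,\mathbf R,\mathbf G$. Consider
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+P\mathbf A+\mathbf A^\top P+\mathbf C^\top P\mathbf C+\mathbf Q-\Theta^\top\widetilde{\mathbf R}\Theta=0,&&P(T)=\mathbf G,\\
&\dot\varphi+(\mathbf A+\mathbf B\Theta)^\top\varphi+(\mathbf C+\mathbf D\Theta)^\top P\Sigma=0,&&\varphi(T)=0,
\end{aligned}\right.
\end{equation}
where
\[
\widetilde{\mathbf R}:=\mathbf R+\mathbf D^\top P\mathbf D,\qquad
\Theta:=-\widetilde{\mathbf R}^{-1}(\mathbf B^\top P+\mathbf D^\top P\mathbf C),\qquad
\mathbf w_0:=-\widetilde{\mathbf R}^{-1}(\mathbf B^\top\varphi+\mathbf D^\top P\Sigma).
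\]

\begin{mypro}\label{proR}
Let (A1)--(A4) hold. Suppose that $\cL_{\theta,\mu}$ is uniformly concave in $(v,m)$, that $\inf_f\sup_{v,m}\cL_{\theta,\mu}$ is attained, and that (\ref{ric}) has a solution on $[0,T]$ with $P$ symmetric and $\widetilde{\mathbf R}^{-1}$ bounded. Then the optimal $(f,v,m)$ are components of the feedback $\mathbf w=\Theta X+\mathbf w_0$, and
\[
\inf_f\sup_{v,m}\cL_{\theta,\mu}=\ip{P(0)\Xi+2\varphi(0)}{\Xi}+\int_0^T\big[\ip{P\Sigma}{\Sigma}-\ip{\widetilde{\mathbf R}\mathbf w_0}{\mathbf w_0}\big]\dd t .
\]
\end{mypro}

\begin{proof}
Given $(f,v,m)$, let $(u,e_4)$ be the saddle point of $F(\cdot,v,m,\cdot)$, so that $u=b(v,m)$. Let $e_1,e_2,e_3$ be the optimizers in the definitions of $\hat\pi$ and $\ell$. The Hessian of $F$ in $(u,e)$ is boundedly invertible by (A2) and (A3). So there is a unique $(u',e')$ with $\nabla_{(u,e_4)}\mathbf J=0$.

These choices are affine in $(f,v,m)$. They make $\mathbf J$ stationary in all the auxiliary variables, and they give $\mathbf J=\cL_{\theta,\mu}$. The optimal $(f,v,m)$ is a stationary point of $\cL_{\theta,\mu}$, so it extends to a stationary point of $\mathbf J$.

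Apply It\^o's formula to $\ip{PX+2\varphi}{X}$. It shows that $\mathbf J(\mathbf w)$ equals the stated value plus $\E\int_0^T\ip{\widetilde{\mathbf R}\tilde{\mathbf w}}{\tilde{\mathbf w}}\dd t$, where $\tilde{\mathbf w}:=\mathbf w-\Theta X-\mathbf w_0$. The map $\mathbf w\mapsto\tilde{\mathbf w}$ is an affine homeomorphism. Hence the only stationary point is $\tilde{\mathbf w}=0$.
\end{proof}

The formulas simplify when the leader knows the whole disturbance. Consider the game without $f_2$, with $\Lambda_1=\alpha I$ and $\hat\Lambda_1=\gamma I$. Let
\[
U(g):=\sup_v\min_uJ(u,v,g),\qquad H(h):=J^0(0,0,h),\qquad\alpha_0:=\sup_{\|h\|=1}H(h).
\]
Thus $U$ is the value of the complete-information game, and $0\leqslant\alpha_0<\alpha$ by (\ref{small}) and (A3). The form $K$ in (\ref{expand}) is now $K(h)=H(h)-\min_uJ^0(u,0,h)$. Define
\begin{equation}\label{E}
E_{a,r}(f):=\sup_{g\in\cH}\Big\{U(g)+a\big(\|f\|^2-\|g\|^2\big)-r\big[a\|f-g\|^2-H(f-g)-rK(f-g)\big]\Big\}.
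\end{equation}

\begin{mythm}\label{thmC}
In the game just described, let (A1)--(A3) and (A5) hold, and let $K\ne0$. Then $V(f)=\inf_{r\geqslant0}E_{\alpha,r}(f)$. If (A6) also holds, then
\[
\cV=\inf_{\alpha_0\leqslant a\leqslant\alpha}\ \inf_{r\geqslant0}\ \inf_{f\in\cH}\big\{E_{a,r}(f)+\gamma\|f\|^2\big\}.
\]
\end{mythm}

\begin{proof}
Here $\kappa=(\alpha_0+\gamma)/(\alpha-\alpha_0)$, and for all $v,m,g$,
\begin{equation}\label{regret}
J(b(v,m),v,g)=\min_uJ(u,v,g)+K(g-m).
\end{equation}
Since $K\ne0$, the supremum of $\cL_{1,0}$ over $m$ is $+\infty$, and this pair of multipliers can be discarded. For any other $(\theta,\mu)\in\cD$, put
\[
t:=\theta-\mu<1,\qquad a:=\frac{\mu\alpha-(1-\theta)\gamma}{1-t}.
\]
The inverse relations are
\[
1-\theta=(1-t)\frac{\alpha-a}{\alpha+\gamma},\qquad\mu=(1-t)\frac{a+\gamma}{\alpha+\gamma}.
\]
They show that $a\in[\alpha_0,\alpha]$, that $a=\alpha$ exactly when $\theta=1$, and that every $(t,a)\in[0,1)\times[\alpha_0,\alpha]$ occurs. In these parameters, with $b=b(v,m)$,
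\begin{equation}\label{Lta}
\cL_{\theta,\mu}=tJ(b,v,f)+(1-t)\big[J(b,v,m)+a(\|f\|^2-\|m\|^2)\big]+\gamma\|f\|^2 .
\end{equation}

Let $d:=f-m$ and $g:=m+td$. By (\ref{regret}) and the expansion of a quadratic function along a line,
\begin{align*}
tJ(b,v,f)+(1-t)J(b,v,m)&=\min_uJ(u,v,g)+t^2K(d)+t(1-t)H(d),\\
(1-t)(\|f\|^2-\|m\|^2)&=\|f\|^2-\|g\|^2-t(1-t)\|d\|^2 .
\end{align*}
The map $m\mapsto g$ is a bijection, and $f-g=(1-t)d$. With $r:=t/(1-t)$ we conclude that
\[
\sup_{v,m}\cL_{\theta,\mu}=E_{a,r}(f)+\gamma\|f\|^2.
\]
If $t<0$, then $r<0$ and the square bracket in (\ref{E}) is nonnegative, so $E_{a,r}\geqslant E_{a,0}$. Negative $t$ can therefore be discarded too. The two formulas now follow from Theorem \ref{thmT}(ii) and from (\ref{dual}).
\end{proof}

\begin{Remark}
Writing out $U$ and $K$ gives
\[
\begin{aligned}
E_{a,r}(f)=\sup_{v,h,u'}\min_u\Big\{&J(u,v,f-h)+(r+r^2)J^0(0,0,h)-r^2J^0(u',0,h)\\
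&+a\big(\|f\|^2-\|f-h\|^2-r\|h\|^2\big)\Big\}.
\end{aligned}
\]
This is the value of a complete-information zero-sum Stackelberg game in dimension $3n$, in which the leader chooses $(v,h,u')$. Apart from inhomogeneous terms, it belongs to the class studied in \cite{SWW23}.
\end{Remark}

Both examples below are games of the kind in Theorem \ref{thmC}. They are scalar, with no lottery, $T=1$, $\xi=0$ and $C=D_1=D_2=Q=\sigma=0$.

\begin{Example}[The cost of disclosure]\label{ex1}
Let $A=0$, $B_1=B_2=G=R_1=1$, $R_2=-2$ and $\alpha=3$. Put $\sL h:=\int_0^1h\,\dd t\in L^2(\mathcal F_1)$ and $\sP:=\sL^*\sL$. Then $0\leqslant\sP\leqslant I$ and
\[
J=\ip{\sP(u+v+f)}{u+v+f}+\|u\|^2-2\|v\|^2 .
\]
All the operators involved are functions of $\sP$. In terms of its spectral variable $s\in[0,1]$,
\[
H=s,\qquad K=\frac{s^2}{1+s},\qquad U=\frac{2s}{2+s},\qquad f^*=\frac{s}{3+2s},\qquad\tau_0=\frac{-3s}{3+2s}.
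\]
Consider the type $f\equiv1$, for which $\sP f=f$.

Against a follower who draws no inference, the optimal rule is $\Gamma_0=\psi(\sP)$, where
\[
\psi(s)=\frac{s(3-s)(3+2s)}{2(3+2s)^2-s(3-s)^2-9s^2}.
\]
It prescribes $v\equiv10/37$ and promises $V_0(f)=41/37$. But $\psi>0$ on $(0,1]$, so the cell of $f$ is $f+\ker\sL$. The announcement therefore discloses everything about $f$ that affects $J$. An inferring follower plays $b(v,f)$, and
\[
\Pi_{\Gamma_0}(f)=\tfrac12\big(\tfrac{47}{37}\big)^2-2\big(\tfrac{10}{37}\big)^2=\tfrac{1809}{2738}\approx0.66 .
\]
The constant rule $v\equiv0$ induces $u=0$ and yields $1$.

To find the optimum, take $r=2$ in Theorem \ref{thmC}. The maximization in (\ref{E}) is uniformly concave, since $3-U>0$ and $3-H-2K>0$ on $[0,1]$. Its solution is a multiple of $f$, so
\[
V(f)\leqslant3-\min_{g\in\R}\big\{\tfrac73g^2+2(1-g)^2\big\}=\tfrac{25}{13}.
\]
The pair $v\equiv2/13$, $m\equiv-8/13$ gives $b\equiv3/13$, $\Delta=0$ and payoff $25/13$. Hence $V(f)=25/13\approx1.92$. The follower knows the rule and reasons correctly, yet prepares for a disturbance of the wrong sign.
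\end{Example}

\begin{Example}[An unbounded gap in the attenuation level]\label{ex2}
For each $\varepsilon\in(0,1)$ we construct a game in which
\begin{itemize}
\item $\cV=0$ for all $\gamma\geqslant\varepsilon$, whereas
\item every continuous affine rule has worst-case payoff $-\infty$ for all $\gamma<1$.
\end{itemize}
The leader's control will serve only as a signal.

Choose $\rho>1$ and $\lambda>0$ with $\rho-1+\frac1{2\lambda}\leqslant\varepsilon$. Let $\beta(t):=c_0e^{\lambda(1-t)}$, where $c_0>0$ is such that $\int_0^1\beta^2\dd t=1$. Take $A=\lambda$, $B_1=1/\beta$, $B_2=0$, $G=-c_0^2$, $R_1=\rho$, $R_2=-1$ and any $\alpha>0$. With $\sL_1u:=\int_0^1u\,\dd t$ and $\sL f:=\int_0^1\beta f\,\dd t$,
\[
J=-\E|\sL_1u+\sL f|^2+\rho\|u\|^2-\|v\|^2 .
\]
The assumptions of Theorem \ref{thmC}, including (A6), hold, and $\alpha_0=0$.

Let $p(t):=\int_t^1\beta(t')^2\dd t'\leqslant e^{-2\lambda t}$. For $Y=\E Y+\int_0^1Z\,\dd W$, the stochastic Fubini theorem gives
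\[
\sL\sL^*Y=\E Y+\int_0^1p(t)Z\,\dd W,\qquad\sL_1\sL_1^*Y=\E Y+\int_0^1(1-t)Z\,\dd W .
\]
So $\sL_1\sL_1^*=\chi(\sL\sL^*)$, where the increasing homeomorphism $\chi$ of $[0,1]$ is defined by $\chi(p(t))=1-t$. Put $\sP:=\sL^*\sL$. Then $0\leqslant\sP\leqslant I$, $\sP\beta=\beta$, and
\[
H=-\sP,\qquad K=k(\sP)\ \text{ with }\ k(s):=\frac{s\chi(s)}{\rho-\chi(s)},\qquad\min_uJ(u,v,g)=-\ip{(\sP+K)g}{g}-\|v\|^2 .
\]

\emph{All rules.} Given $f$, take $v=0$ and $m=-\frac{\rho-\chi}{\rho+\chi}(\sP)f$. Then $\|m\|\leqslant\|f\|$, and (\ref{regret}) yields
\[
J(b,0,f)=J(b,0,m)=-\ip{\omega(\sP)f}{f},\qquad\omega(s):=\frac{s\rho(\rho-\chi(s))}{(\rho+\chi(s))^2}.
\]
For $t\in[0,1]$ we have $\omega(p(t))\leqslant e^{-2\lambda t}(\rho-1+t)\leqslant\varepsilon$. By (\ref{Lta}), $E_{a,r}(f)\geqslant-\varepsilon\|f\|^2$ for all $a\in[0,\alpha]$ and $r\geqslant0$. Also $E_{0,0}(0)=0$. Theorem \ref{thmC} now gives $\cV=0$ for $\gamma\geqslant\varepsilon$.

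\emph{Affine rules.} Let $\Gamma$ be continuous and affine, and let $f=c\beta$ with $c\in\R$. As in the proof of Theorem \ref{thmA}, the response is $b(v,m)$, where $m$ minimizes $\mathsf X(g):=\ip{(\alpha I+\sP+K)g}{g}$ over the affine cell of $f$. By orthogonality, $\mathsf X(f-m)\leqslant\mathsf X(f)$.

The ratio $k(s)/(\alpha+s+k(s))$ increases in $s$. Let $\varrho$ be its value at $s=1$. Then
\[
K(f-m)\leqslant\varrho\,\mathsf X(f-m)\leqslant\varrho\,\mathsf X(f)=K(f).
\]
By (\ref{regret}), $\Pi_\Gamma(f)+\gamma\|f\|^2\leqslant(\gamma-1)c^2$. This is unbounded below when $\gamma<1$.
\end{Example}

\section{Conclusion}

We have determined what the leader's private knowledge of a disturbance is worth in a robust zero-sum SLQ Stackelberg game when the follower infers from the announced control. Under (A1)--(A4), every cell acts on the follower through a single disturbance $m$, and the one inequality $\Delta\geqslant0$ describes which $m$ can be induced. Two decoys per cell suffice to approach the worst-case value. Under (A5) and (A6), that value is the infimum of a two-parameter family of linear-quadratic values. Affine rules can be arbitrarily far from optimal.

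We do not claim that the supremum in Problem (R) is attained. Our results also rely on commitment and on the open-loop information structure of \cite{XS24}. The game in which the leader learns the disturbance gradually, and the follower observes the control only as time passes, is not settled here.

\end{document}
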